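# Statistical Dimension Controls the Smoothness of the Smoothed Dual

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual smoothing with parameter $\mu$ gives a regression problem a dual gradient with Lipschitz constant $\|A\|^2/\mu$. For a Gaussian design with $m$ samples in dimension $d\ge m$, this constant has order $d/\mu$. This paper shows that an algorithm can work with $m/\mu$ instead. We smooth over a sublevel set of an arbitrary convex regularizer and perturb the center of the smoothing term at random. Once $m$ reaches the statistical dimension $\delta$, the dual gradient is log-Lipschitz with constant $O(m/\mu)$. As a consequence, an accelerated dual method reaches the noise floor using $O(\kappa\sqrt{\log 2\kappa})$ iterations per digit of accuracy, where $\kappa\approx(1-\sqrt{\delta/m})^{-1}$. This bound is nonasymptotic, holds down to the phase transition, and does not involve $d$.**

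***Index Terms*—Dual smoothing, statistical dimension, accelerated gradient methods, linear inverse problems, time–data tradeoffs**

## I. Motivation

EXTRA SAMPLES can make an estimator cheaper to compute. Bruer, Tropp, Cevher, and Becker [1] obtain this effect by adding $\frac\mu2\|x\|^2$ to a convex regularizer and solving the dual problem. Their argument has two parts. The statistical dimension $\delta$ of a descent cone [2] determines how much smoothing the data permit. The Lipschitz constant $\|A\|^2/\mu$ of the dual gradient [1, Lem. IV.4] determines how much time the smoothing saves.

The second part makes no use of the regularizer or of the randomness in the measurement matrix $A$. For a standard Gaussian $m\times d$ matrix, $\|A\|^2$ has order $d$, however simple the signal is. We ask whether the statistical dimension also controls the smoothness of the dual, and we reach the following answer.

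> *As soon as the sample size $m$ reaches $\delta$, a suitably smoothed dual has curvature of order $m/\mu$, up to a logarithm of the length scale. The ambient dimension plays no role.*

The qualifications are necessary. The exact Lipschitz constant can remain of order $d/\mu$, but only at scales too small to delay an accelerated method.

### A. Related Work and Our Contributions

Write $\kappa\approx(1-\sqrt{\delta/m})^{-1}$; the precise definition is (3). The table lists nonasymptotic guarantees for Gaussian measurements and a general convex regularizer.

| Method | Sample size | Iterations per digit |
|---|---|---|
| Projected gradient, long steps [3, Thms. 2.2, 2.4] | $m/\delta$ above, and bounded away from, $4$ | $O(1)$ |
| Projected gradient, short steps [3, Thm. 2.3] | above the phase transition | $O(\kappa^2 d/m)$ |
| Restarted acceleration; see [4], [5] | above the phase transition | $O(\kappa\sqrt{d/m})$ |
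| This paper | above the phase transition | $O(\kappa\sqrt{\log 2\kappa})$ |

Oymak, Recht, and Soltanolkotabi show that the factor $d/m$ is unavoidable with short steps [3, Thm. 2.5]. The quantity in the third row is Renegar's condition number, which Roulet, Boumal, and d'Aspremont [4] identify as a common measure of statistical and computational difficulty. Our bound replaces its numerator $\|A\|$ with $\sqrt{m\log2\kappa}$.

For sparse vectors and low-rank matrices, the analyses in [6], [7], [8] also avoid $\|A\|$. They require the sample size to exceed the phase transition by a sufficiently large factor. Berthier, Montanari, and Nguyen [9, Sec. 7] show that message passing with a convex projection contracts the squared error by $\delta/m$ per step. That result is a limit in which the number of steps is fixed and $m/d$ tends to a positive constant.

Linear dependence on $\kappa$ is the natural target. For a subspace constraint, the problem is Gaussian least squares, and the best Krylov method asymptotically needs order $\kappa$ steps per digit near the transition [10]. For worst-case matrices with condition number $\kappa$, every algorithm based on matrix–vector products needs that many [11].

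Our main contribution is the smoothness estimate, Theorem III.1. We turn it into an algorithm with established tools: smoothing and continuation [12], [13], acceleration [14], [15], inexact smoothness [16], and the inexact secant method of Aravkin et al. [17]. The proof of the estimate uses a change of variables related to the Gaussian Steiner formula [18] and a change of measure familiar from differential privacy [19].

### B. Roadmap

Section II sets up the regression problem. Section III presents the smoothness estimate, and Section IV derives a solver from it. Section V establishes the time–data tradeoff, and Section VI gives examples. The appendices contain the longer proofs.

## II. Constrained Linear Regression

This section fixes the model and the geometric quantities that appear in our bounds.

### A. The Data Model

We observe $b=Ax^\natural+v$, where $x^\natural\in\mathbb R^d$ is fixed and $A\in\mathbb R^{m\times d}$ has independent standard normal entries. The noise $v$ is arbitrary and may depend on $A$. Section V-C treats the matrices with orthonormal rows used in [1].

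Let $f$ be a closed proper convex function that is finite at $x^\natural$. Set
$$S_\ell:=\{x:f(x)\le\ell\},\qquad \ell^\natural:=f(x^\natural),\qquad T:=S_{\ell^\natural}-x^\natural .$$
Our benchmark is the unsmoothed estimator
$$x^\star\in\arg\min\{\|Ax-b\| : x\in S_{\ell^\natural}\}, \tag{1}$$
whose prediction error $R(x):=\|A(x-x^\natural)\|^2/m$ is analyzed in [20].

Throughout, $\Pi_S$ is the Euclidean projection onto $S$, $\mathsf B$ is the unit ball, and $g,g',\xi$ are standard normal vectors in $\mathbb R^d$.

### B. Statistical Dimension at a Scale

To cover approximately structured signals, we use a localized Gaussian width; compare [21].

**Definition II.1.** For $r>0$, let
$$w_r(g):=\max_{x\in r^{-1}T\cap\mathsf B}\langle g,x\rangle,\qquad \delta_r:=\mathbb E\,w_r(g)^2 .$$

The set $T$ is convex and contains $0$. Hence, as $r\downarrow0$, the quantity $\delta_r$ increases to the statistical dimension $\delta_0:=\delta$ of the closed descent cone of $f$ at $x^\natural$. The function $W_r(g):=\max\{w_r(g),w_r(-g)\}$ is 1-Lipschitz, and
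$$|\langle g,x\rangle|\le W_r(g)\max\{\|x\|,r\}\qquad\text{for all }x\in T. \tag{2}$$

**Fact II.2** (Gaussian inequalities [22], [23])**.** *Let $E\subset\mathsf B$ be nonempty, let $\omega:=\mathbb E\sup_{x\in E}\langle g,x\rangle$, and let $W$ be 1-Lipschitz. For $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$:*

- *(a) $\sup_{x\in E}\|Ax\|\le\sqrt m+\omega+t$;*
- *(b) $\inf_{x\in E}\|Ax\|\ge\sqrt{m-1}-\omega-t$, if $E$ lies in the unit sphere;*
- *(c) $W(g)\le\mathbb EW(g)+t$.*

*In addition, (d) $\mathbb E\exp(W(g)^2/4)\le\exp(\mathbb EW(g)^2/2)$.*

### C. The Distance to the Phase Transition

Fix a resolution $\rho\ge0$ and a confidence parameter $t>0$. For exactly structured signals, take $\rho=0$. Define
$$\kappa:=\frac{\sqrt m}{\sqrt{m-1}-\sqrt{\delta_\rho}-t}. \tag{3}$$
Whenever $\kappa$ appears, we assume that its denominator is positive. Apply Fact II.2(b) to $\{x/\|x\|:x\in T,\ \|x\|>\rho\}$. With probability at least $1-e^{-t^2/2}$,
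$$\|x\|\le\max\{\rho,\ \kappa\|Ax\|/\sqrt m\}\qquad\text{for all }x\in T. \tag{4}$$

## III. The Smoothness of the Dual

In this section, we state the main estimate and explain the geometry behind it.

### A. The Dual Problem

Given a closed convex set $S$, a center $c$, and $\mu>0$, consider
$$\text{minimize}\quad \|Ax-b\|+\frac\mu2\|x-c\|^2\quad\text{subject to}\quad x\in S .$$
Up to sign, the dual problem is to minimize
$$H(z):=\max_{x\in S}\Big\{\langle z,Ax-b\rangle-\frac\mu2\|x-c\|^2\Big\} \tag{5}$$
over the unit ball of $\mathbb R^m$. The function $-H$ is the smooth term in [1, Eq. (9)] when the regularizer there is the indicator of $S$ plus $\frac\mu2\|x-c\|^2$. The maximizer in (5) and the gradient are
$$x(z)=\Pi_S(c+A^Tz/\mu),\qquad\nabla H(z)=Ax(z)-b .$$

Fact II.2(a) shows that $A$ has gain $O(\sqrt m)$ on the descent cone when $m\ge\delta$. This compares a feasible point with $x^\natural$. Acceleration requires us to compare two nearby iterates with each other, and their difference need not lie in the cone. Indeed, if $S$ has an interior point, then $\frac12\|Ax-b\|^2$ has curvature $\|A\|^2$ on $S$. The advantage of the dual is that the points $x(z)$ form a family with only $m$ parameters.

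### B. A Dimension-free Estimate

**Theorem III.1** (Smoothness of the dual)**.** *Fix $r>0$ with $\delta_r\le m$, and fix $0<\mu\le\sqrt m/r$. Fix a closed convex set $S\subset S_{\ell^\natural}$ with $\operatorname{dist}(x^\natural,S)\le r$. Let $c_0$ be a random vector, possibly dependent on the data, with $\|c_0-x^\natural\|\le r$. Set*
$$c:=c_0+\frac r{\sqrt m}\,\xi, \tag{6}$$
*where $\xi$ is independent of $(A,b,c_0)$. With probability at least $1-e^{-m}$, all distinct $z,z'\in\mathsf B$ satisfy*
$$\|\nabla H(z)-\nabla H(z')\|\le\frac{Km}{\mu}\,\|z-z'\|\,\log\frac8{\|z-z'\|}, \tag{7}$$
*where $K:=3\cdot10^4$.*

Appendix A contains the proof. We call the random term in (6) the *dither*.

### C. The Curvature of a Projection

The map $\Pi_S$ is the 1-Lipschitz gradient of the convex function
$$\Phi_S(p):=\max_{x\in S}\big\{\langle p,x\rangle-\tfrac12\|x\|^2\big\}.$$
It therefore has a symmetric Jacobian $0\preceq D(p)\preceq I$ almost everywhere. The next lemma bounds this Jacobian through the size of the projection, which is what the statistical dimension measures.

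**Lemma III.2.** *Let $S$ be nonempty, closed, and convex, and write $\Pi=\Pi_S$.*

- *(a) For almost every $p$, we have $\langle p,D(p)p\rangle\le\|\Pi p\|^2$.*
- *(b) For every $\beta>0$,*
$$\mathbb E\Big[\det(I+\beta D(g))\exp\Big(-\beta\langle g,\Pi g\rangle-\tfrac{\beta^2}2\|\Pi g\|^2\Big)\Big]\le1 .$$
- *(c) If $\operatorname{dist}(0,S)\le a$ and $|\langle p,x\rangle|\le W\max\{\|x\|,a\}$ for all $x\in S$, then $\|\Pi p\|\le a+2W$.*

*Proof:* (a) The map $\Pi$ is constant on the segment from $\Pi p$ to $p$, so $D(p)(p-\Pi p)=0$. By symmetry, $\langle p,Dp\rangle=\langle\Pi p,D\,\Pi p\rangle\le\|\Pi p\|^2$.

(b) The map $p\mapsto p+\beta\Pi p$ is Lipschitz, and it is injective because $\Pi$ is monotone. By the area formula, the expectation equals the Gaussian measure of its range.

(c) Suppose that $N:=\|\Pi p\|>a$, and choose $x_0\in S$ with $\|x_0\|\le a$. Since $\Pi p$ attains the maximum that defines $\Phi_S(p)$,
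$$\tfrac12(N^2-a^2)\le\langle p,\Pi p-x_0\rangle\le W(N+a).$$
Divide by $N+a$. ∎

### D. The Need for the Dither and the Logarithm

Take $x^\natural=0$ and $\mu=\sqrt m/r$. Let $f$ be the indicator of the ball $a\mathsf B$ with $a=r/\sqrt d$, so that $\delta_r=1$.

First omit the dither, and take $c=0$ and $S=a\mathsf B$. Then $\nabla H(z)=AA^Tz/\mu-b$ whenever $\|z\|\le\mu a/\|A\|$. This radius has order $\sqrt m/d$, so (7) fails when $d\gg m\log d$.

With the dither in place, we still cannot delete the logarithm.

**Proposition III.3.** *In this example, let $2\le m\le d$ and $c_0=0$. There is a fixed closed convex set $S\subset a\mathsf B$ for which, with probability at least $1/2$, the Lipschitz constant of $\nabla H$ on $\mathsf B$ is at least $\sigma_2(A)^2/\mu$. Here $\sigma_2(A)$ is the second largest singular value.*

*Proof:* For small $\alpha>0$, let $\mathcal U$ be a Poisson process on the unit sphere with intensity $\alpha^{1-d}$. Put
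$$S:=\{x\in a\mathsf B:\langle u,x\rangle\le a\cos\alpha\text{ for all }u\in\mathcal U\}.$$
If $u\in\mathcal U$ has no other point of $\mathcal U$ within angle $2\alpha$, then it creates a flat disc of radius $a\sin\alpha$ on the boundary of $S$.

Fix $(A,\xi)$ with $\|c\|>a$. This event has probability at least $\mathbb P\{\|\xi\|>1\}>0.6$. Almost surely, the set $\{c+A^Tz/\mu:\|z\|<1\}$ then contains a segment outside $a\mathsf B$ that subtends a positive angle. Choose order $1/\alpha$ points $p_i$ on the segment whose pairwise angles exceed $6\alpha$. Let $N$ be the largest norm on the segment.

Let $\mathcal E_i$ be the event that exactly one $u\in\mathcal U$ lies within angle $3\alpha$ of $p_i$, and that this $u$ lies within angle $a\alpha/(2N)$ of $p_i$. These events are independent, and their probabilities stay bounded away from zero as $\alpha\to0$. Thus one of them occurs with probability tending to one.

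On $\mathcal E_i$, a neighborhood of $p_i$ projects into the flat disc. The Hessian of $H$ there is $A(I-uu^T)A^T/\mu$, whose norm is at least $\sigma_2(A)^2/\mu$. For small $\alpha$, Fubini's theorem supplies a fixed realization of $\mathcal U$ with the stated property. ∎

## IV. An Accelerated Method With Long Steps

Algorithm 1 is the Auslender–Teboulle method [14], which is also the solver in [1]. We average its primal iterates and take its step size from (7). One iteration costs a product with $A$, a product with $A^T$, and a projection onto $S$.

**Algorithm 1.** $\mathrm{Solve}(S,c_0,r,k)$

1. Set $\mu\leftarrow\sqrt{m\log2k}/(kr)$ and $L\leftarrow6Km\log(2k)/\mu$.
2. Draw $c$ from (6) with a fresh dither. Set $z_0,\bar z_0,\bar x_0\leftarrow0$ and $\theta_1\leftarrow1$.
3. For $i=1,\dots,k$:
   - $y_i\leftarrow(1-\theta_i)z_{i-1}+\theta_i\bar z_{i-1}$
   - $x_i\leftarrow\Pi_S(c+A^Ty_i/\mu)$
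   - $\bar z_i\leftarrow\Pi_{\mathsf B}\big(\bar z_{i-1}-(Ax_i-b)/(L\theta_i)\big)$
   - $z_i\leftarrow(1-\theta_i)z_{i-1}+\theta_i\bar z_i$
   - $\bar x_i\leftarrow(1-\theta_i)\bar x_{i-1}+\theta_ix_i$
   - $\theta_{i+1}\leftarrow2/\big(1+(1+4/\theta_i^2)^{1/2}\big)$
4. Return $\bar x:=\bar x_k$.

**Theorem IV.1** (Residual bound)**.** *Let $r$, $S$, and $c_0$ be as in Theorem III.1, and fix $k\ge1$. With probability at least $1-2e^{-m}$, the output $\bar x\in S$ of Algorithm 1 satisfies*
$$\|A\bar x-b\|\le\min_{x\in S,\ \|x-x^\natural\|\le r}\|Ax-b\|+16K\,\frac{r\sqrt{m\log2k}}{k}. \tag{8}$$

The proof is in Appendix B. The classical smoothing bound [12] has $\|A\|$ in place of $\sqrt{m\log 2k}$.

## V. A Time–Data Tradeoff

We now restart Algorithm 1 to obtain linear convergence.

### A. Continuation

The level $\ell^\natural$ is usually unknown. Algorithm 2 approaches it from below with a simplified form of the secant rule in [17]. Its inputs are nonrandom:

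- a starting point $x_0$ and a level $\ell_1$, with either $f(x_0)<\ell_1<\ell^\natural$ or $f(x_0)\le\ell_1=\ell^\natural$;
- a tolerance $\epsilon>0$ with $\epsilon\ge\rho\sqrt m/\kappa$;
- a bound $u_0>10\epsilon$ for the initial residual.

Set $\Lambda:=(\ell^\natural-f(x_0))/(\ell_1-f(x_0))$, with $\Lambda:=1$ when $\ell_1=\ell^\natural$.

**Algorithm 2.** Continuation

1. Let $k$ be the least positive integer with $k\ge320K\kappa\sqrt{\log2k}$.
2. Set $x\leftarrow x_0$, $\ell\leftarrow\ell_1$, $u\leftarrow u_0$, and $\eta\leftarrow(\ell_1-f(x_0))/u_0^2$.
3. While $u>10\epsilon$:
   - $\bar x\leftarrow\mathrm{Solve}(S_\ell,\,x,\,2\kappa u/\sqrt m,\,k)$.
   - If $\|A\bar x-b\|\le0.9u$, set $x\leftarrow\bar x$ and $u\leftarrow0.9u$.
   - Otherwise, set $\eta\leftarrow2\eta$ and then $\ell\leftarrow\ell+\eta u^2$.
4. Return $\widehat x:=x$.

**Theorem V.1** (Iteration bound)**.** *Let $n:=\lfloor\log_2\Lambda+9\log_2(u_0/\epsilon)\rfloor$. Outside an event of probability at most $e^{-t^2/2}+2^{n+1}e^{-m}$, the following holds. If $\|v\|\le\epsilon$ and $\|Ax_0-b\|\le u_0$, then Algorithm 2 performs at most*
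$$nk=O\Big(\kappa\sqrt{\log2\kappa}\;\log\frac{\Lambda u_0}\epsilon\Big)$$
*inner iterations, and its output satisfies*
$$f(\widehat x)\le f(x^\natural),\qquad\|A\widehat x-b\|\le10\epsilon,\qquad\|\widehat x-x^\natural\|\le\frac{11\kappa\epsilon}{\sqrt m}.$$
*The implied constant is absolute. When $\ell_1=\ell^\natural$, the factor $2^{n+1}$ may be replaced by $2n$.*

Appendix C gives the proof. In the noiseless case with $\rho=0$, the tolerance $\epsilon$ is simply the target accuracy.

### B. Statistical Accuracy

When the level is known, one more call recovers the predictions of the unsmoothed estimator (1).

**Corollary V.2.** *In Theorem V.1, let $\ell_1=\ell^\natural$, and fix $0<\gamma\le1$. Let*
$$\tilde x:=\mathrm{Solve}(S_{\ell^\natural},\,\widehat x,\,11\kappa\epsilon/\sqrt m,\,k'),\qquad\text{where }k'\ge528K\kappa\gamma^{-2}\sqrt{\log2k'} .$$
*With additional failure probability at most $2e^{-m}$, we have $\|A(\tilde x-x^\star)\|\le\gamma\epsilon$. In particular,*
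$$\sqrt{R(\tilde x)}\le\sqrt{R(x^\star)}+\gamma\epsilon/\sqrt m .$$

*Proof:* By (4), the points of $S_{\ell^\natural}$ with residual at most $\epsilon$ lie within $2\kappa\epsilon/\sqrt m$ of $x^\natural$. Hence $x^\star$ exists and competes in (8), which gives $\|A\tilde x-b\|\le\|Ax^\star-b\|+\gamma^2\epsilon/3$. The point $Ax^\star$ is the projection of $b$ onto the convex set $AS_{\ell^\natural}$, and $\|Ax^\star-b\|\le\epsilon$. Therefore
$$\|A(\tilde x-x^\star)\|^2\le\|A\tilde x-b\|^2-\|Ax^\star-b\|^2\le\gamma^2\epsilon^2 .$$
∎

### C. Matrices With Orthonormal Rows

**Corollary V.3.** *Suppose that $A/\sqrt d$ is uniformly distributed among the $m\times d$ matrices with orthonormal rows. Replace $K$ by $4K$ and $\kappa$ by $5\kappa$ in the algorithms and statements. Then Theorems III.1, IV.1, V.1 and Corollary V.2 hold, with additional failure probability at most $2e^{-4m}$.*

*Proof:* The distribution of $A$ enters the later results only through (4) and (7). Write $A=MG$, where $G$ is standard Gaussian and $M=\sqrt d\,(GG^T)^{-1/2}$. Except with probability $2e^{-4m}$, the singular values of $G$ lie within $4\sqrt m$ of $\sqrt d$ [24, Thm. II.13]. Then $\|Gx\|\le5\|Ax\|$, which transfers (4).

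If $d\le64m$, then (7) follows from $\|A\|^2=d$. Otherwise $\|M\|\le2$. Let $H_G$ be the function (5) with matrix $G$ and parameter $\mu/2$. Then $\nabla H(z)-M\nabla H_G(Mz/2)$ is constant in $z$. Apply Theorem III.1 to $H_G$, and use that $\tau\log(8/\tau)$ increases on $(0,2]$. ∎

### D. The Tradeoff

Take $\rho=0$ and $m=(1+\zeta)\delta$, where $10(t+1)/\sqrt\delta\le\zeta\le1$. Then $\kappa\le5/\zeta$, so the dense matrix products in Algorithm 2 cost
$$O\Big(d\,\delta\cdot\frac{\sqrt{\log(2/\zeta)}}{\zeta}\Big)$$
operations per digit. This bound decreases as the sample size grows. At $m=2\delta$, it amounts to a constant number of passes over the data.

The smoothing parameter in each call has order $\sqrt m/(\kappa r)$. It grows with the sample size, as [1] recommends, and it also grows as the error radius $r$ shrinks.

## VI. Examples: Sparse Vectors and Low-rank Matrices

Let $f$ be the $\ell_1$ norm, and let $x^\natural$ have $s$ nonzero entries. Then $\delta=O(s\log(ed/s))$ [25]. Projection onto $S_\ell$ is soft thresholding with the threshold chosen to meet the level. At $m=1.01\,\delta$ with $\delta$ large, Algorithm 2 uses a bounded number of iterations per digit, uniformly in $s$ and $d$. The bound based on $\|A\|$ has order at least $\sqrt{d/(s\log(ed/s))}$.

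Now let $f$ be the Schatten 1-norm, and let the signal be a $d_1\times d_1$ matrix of rank $q$. Then $\delta=O(qd_1)$ [25], and each projection requires one singular value decomposition. At the same oversampling ratio, our count is again bounded, while the bound based on $\|A\|$ has order at least $\sqrt{d_1/q}$.

## VII. Conclusion

The condition $m\ge\delta$ that marks the onset of recovery also makes the smoothed dual far smoother than the operator norm suggests. This yields an accelerated, dimension-free rate for every convex regularizer, down to the phase transition.

Three limitations remain. Our constants are very conservative, and we have not tested the method numerically. Lemma III.2(a) uses a projection, so the theorem concerns smoothing over sublevel sets and does not cover the proximity operator of $f$ itself. Finally, although the logarithm in (7) cannot be deleted, we do not know whether the factor $\sqrt{\log2\kappa}$ in the iteration count is necessary.

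## Appendix A: Proof of Theorem III.1

Apply the map $x\mapsto\mu(x-x^\natural)$ to $S$, $S_{\ell^\natural}$, $c_0$, and $c$, and replace $r$ by $\mu r$. This preserves $\delta_r$ and the form of (6). It reduces the theorem to the case
$$x^\natural=0,\qquad\mu=1,\qquad r\le\sqrt m .$$
Now $S\subset T$, and $H$ differs by an affine function from
$$F(z):=\Phi_S(p(z)),\qquad p(z):=c+A^Tz .$$
Steps 1–4 assume that $c_0=0$. Step 5 removes this assumption.

*Step 1: Curvature at one point.* Fix any $z\in\mathbb R^m$ and a unit vector $h\in\mathbb R^m$. We claim that
$$\mathbb E\exp(Q/100)\le e^m,\qquad\text{where }Q:=\langle A^Th,D(p(z))A^Th\rangle . \tag{9}$$

Put $s:=(r^2/m+\|z\|^2)^{1/2}$. By joint Gaussianity, we may write $p(z)=sg$ and $A^Th=ag+a'g'$, where $g,g'$ are independent and $a^2+a'^2=1$. The matrix $D:=D(p(z))$ is also the Jacobian of $\Pi_{S/s}$ at $g$. Set
$$P:=\Pi_{S/s}(g),\qquad W:=W_r(g),\qquad N:=\sqrt m+2W .$$
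Since $r/s\le\sqrt m$, we have $\operatorname{dist}(0,S/s)\le\sqrt m$. By (2), $|\langle g,x\rangle|\le W\max\{\|x\|,\sqrt m\}$ on $S/s$. Lemma III.2(c) then gives
$$\|P\|\le N,\qquad\langle g,P\rangle\le WN\le N^2/2 .$$

The Cauchy–Schwarz inequality and Lemma III.2(a), applied to $S/s$, yield
$$Q\le\langle g,Dg\rangle+\langle g',Dg'\rangle\le N^2+\langle g',Dg'\rangle .$$
Integrate over $g'$, and use $(1-\lambda/50)^{-1}\le1+\lambda/49$ for $0\le\lambda\le1$:
$$\mathbb E_{g'}\,e^{\langle g',Dg'\rangle/100}=\det(I-D/50)^{-1/2}\le\det(I+D/49)^{1/2}.$$
Next apply Cauchy–Schwarz and Lemma III.2(b) with $\beta=1/49$:
$$\big(\mathbb E\,e^{Q/100}\big)^2\le\mathbb E\exp\Big(\frac{N^2}{50}+\frac{\langle g,P\rangle}{49}+\frac{\|P\|^2}{2\cdot49^2}\Big)\le\mathbb E\,e^{N^2/20}.$$
Finally, $N^2\le5(m+W^2)$ and $\mathbb EW^2\le2\delta_r\le2m$. Fact II.2(d) bounds the last expectation by $e^{5m/4}$, which proves (9).

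*Step 2: Second differences.* For fixed $z$ and $h\ne0$, define
$$\Delta(z,h):=F(z+h)+F(z-h)-2F(z).$$
Each point $p(z+\tau h)$ has a density. By Fubini's theorem, almost surely $\Pi_S$ is differentiable at $p(z+\tau h)$ for almost every $\tau$. Since $\nabla F$ is Lipschitz,
$$\Delta(z,h)=\int_{-1}^1(1-|\tau|)\,\langle A^Th,D(p(z+\tau h))A^Th\rangle\,d\tau .$$
The weight $1-|\tau|$ is a probability density. Jensen's inequality, (9), and Markov's inequality give, for $u\ge0$,
$$\mathbb P\{\Delta(z,h)>100m(1+u)\|h\|^2\}\le e^{-um}. \tag{10}$$

*Step 3: All points and all scales.* Let $\tilde A$ be $A$ with the row $\xi^T$ appended. Apply Fact II.2(a) to $\tilde A$ and $r^{-1}T\cap\mathsf B$ with deviation $3\sqrt m$. Except with probability $e^{-9m/2}$,
$$\|\tilde Ax\|\le6\sqrt m\,\max\{\|x\|,\sqrt m\}\qquad\text{for all }x\in T .$$
For $\|z\|\le5$, the point $p(z)$ equals $\tilde A^T$ applied to a vector of norm at most $6$. Lemma III.2(c), with $a=\sqrt m$ and $W=36\sqrt m$, gives $\|\Pi_Sp(z)\|\le73\sqrt m$. Hence
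$$\|\nabla F(z)\|\le438m\qquad\text{for }\|z\|\le5. \tag{11}$$

For each integer $j\ge0$, let $\tau_j:=2^{2-j}$. Choose $4^{-j}$-nets inside $\mathsf B$ and $\tau_j\mathsf B$ with at most $(3\cdot4^j)^m$ and $(9\cdot2^j)^m$ points, respectively. Apply (10) with $u=10+3j$ to every pair of net points. The total failure probability is at most
$$\sum_{j\ge0}\big(27\cdot8^je^{-10-3j}\big)^m\le2e^{-6m}.$$

Now take $z\in\mathsf B$ and $\tau_j/2<\|h\|\le\tau_j$. By (11), moving $(z,h)$ to the nearest pair of net points changes $\Delta$ by at most $6\cdot438m\cdot4^{-j}$. Thus $\Delta(z,h)\le1265m(j+1)\tau_j^2$. Since $(j+1)\log2\le\log(8/\|h\|)$, we obtain
$$\Delta(z,h)\le\frac{Km}4\|h\|^2\log\frac8{\|h\|}\qquad\text{for all }z\in\mathsf B,\ 0<\|h\|\le4. \tag{12}$$
This fails with probability at most $e^{-9m/2}+2e^{-6m}\le e^{-3m}$.

*Step 4: Gradients.* Assume (12). Take distinct $z,z'\in\mathsf B$, and put $\tau:=\|z-z'\|$. The function
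$$J(y):=F(y)-F(z)-\langle\nabla F(z),y-z\rangle$$
is convex and nonnegative, and $J(z+h)+J(z-h)=\Delta(z,h)$. Let $e$ be a unit vector with $\langle\nabla J(z'),e\rangle=\|\nabla J(z')\|$. The point $z'+\tau e$ lies within $2\tau\le4$ of $z$, and the right side of (12) increases with $\|h\|$. Hence
$$\tau\|\nabla F(z')-\nabla F(z)\|\le J(z'+\tau e)\le Km\tau^2\log(4/\tau).$$
This proves (7) when $c_0=0$, with failure probability at most $e^{-3m}$.

*Step 5: A center that depends on the data.* Whether (7) holds depends only on $(A,c)$. Let $q(A)$ be the conditional probability that it fails when $c\sim\mathrm{NORMAL}(0,\frac{r^2}mI)$. We have shown that $\mathbb E\,q(A)\le e^{-3m}$.

Given $(A,c_0)$, the actual center has distribution $\mathrm{NORMAL}(c_0,\frac{r^2}mI)$. Its density with respect to the centered distribution has second moment $\exp(m\|c_0\|^2/r^2)\le e^m$. By the Cauchy–Schwarz and Jensen inequalities, the failure probability is at most
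$$e^{m/2}\,\mathbb E\sqrt{q(A)}\le e^{-m}.$$
∎

## Appendix B: Proof of Theorem IV.1

Since $\log2k\le k^2$, the parameter $\mu$ is admissible in Theorem III.1. By Fact II.2(c), $W_r(\xi)\le3\sqrt m$ except with probability $2e^{-2m}\le e^{-m}$. Assume this bound and (7).

For $0<\tau\le2$, we have $\tau^2\log(8/\tau)\le3\log(2k)(\tau^2+k^{-6})$; consider the cases $\tau\ge k^{-3}$ and $\tau<k^{-3}$ separately. Convexity and (7) therefore give
$$H(z')\le H(z)+\langle\nabla H(z),z'-z\rangle+\frac L2\big(\|z'-z\|^2+k^{-6}\big) \tag{13}$$
for $z,z'\in\mathsf B$. All dual iterates belong to $\mathsf B$.

The tangent to $H$ at $y_i$ is
$$\lambda_i(z):=\langle z,Ax_i-b\rangle-\frac\mu2\|x_i-c\|^2\le H(z).$$
The point $\bar z_i$ minimizes $\lambda_i(z)+\frac{L\theta_i}2\|z-\bar z_{i-1}\|^2$ over $\mathsf B$. By strong convexity, every $z\in\mathsf B$ satisfies
$$\lambda_i(\bar z_i)+\frac{L\theta_i}2\|\bar z_i-\bar z_{i-1}\|^2\le\lambda_i(z)+\frac{L\theta_i}2\big(\|z-\bar z_{i-1}\|^2-\|z-\bar z_i\|^2\big).$$
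Combine this with (13) at $(y_i,z_i)$, using $z_i-y_i=\theta_i(\bar z_i-\bar z_{i-1})$:
$$H(z_i)\le(1-\theta_i)H(z_{i-1})+\theta_i\lambda_i(z)+\frac{L\theta_i^2}2\big(\|z-\bar z_{i-1}\|^2-\|z-\bar z_i\|^2\big)+\frac L{2k^6}.$$

The weights satisfy $\theta_1=1$, $(1-\theta_i)/\theta_i^2=1/\theta_{i-1}^2$ for $i\ge2$, and $\theta_k\le2/k$. Divide by $\theta_i^2$, sum over $i$, and multiply by $\theta_k^2$:
$$H(z_k)\le\sum_{i=1}^k\frac{\theta_k^2}{\theta_i}\lambda_i(z)+\frac{5L}{2k^2}.$$
The coefficients $\theta_k^2/\theta_i$ sum to one, and they express $\bar x$ as an average of the $x_i$. The sum is therefore at most $\langle z,A\bar x-b\rangle-\frac\mu2\|\bar x-c\|^2$. Minimize over $z\in\mathsf B$, and bound $H(z_k)$ from below using (5). For every $x\in S$,
$$\|A\bar x-b\|\le\|Ax-b\|+\frac\mu2\big(\|x-c\|^2-\|\bar x-c\|^2\big)+\frac{5L}{2k^2}. \tag{14}$$

The dither has large norm, but its square cancels in (14). By (2), every $y\in T$ satisfies $|\langle c-x^\natural,y\rangle|\le4r\max\{\|y\|,r\}$. If $\|x-x^\natural\|\le r$ and $N:=\|\bar x-x^\natural\|$, then
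$$\|x-c\|^2-\|\bar x-c\|^2\le9r^2+8r\max\{N,r\}-N^2\le25r^2 .$$
With our choices of $\mu$ and $L$, the two error terms in (14) total at most $(12.5+15K)\,r\sqrt{m\log2k}/k$. This implies (8). ∎

## Appendix C: Proof of Theorem V.1

*The good event.* In round $j$, the pair $(\ell,r)$ with $r=2\kappa u/\sqrt m$ is determined by the outcomes of the previous $j-1$ tests. It therefore takes at most $2^{j-1}$ nonrandom values. Each has $r\ge\rho$, so $\delta_r\le\delta_\rho\le m$.

Consider each such value with $\ell\le\ell^\natural$ and $\operatorname{dist}(x^\natural,S_\ell)\le r$. Apply Theorem IV.1 to it with the dither of round $j$. Take $c_0$ to be the current iterate if that point lies within $r$ of $x^\natural$, and take $c_0=x^\natural$ otherwise. A union bound over $j\le n$ shows that all these applications succeed, and (4) holds, outside an event of the stated probability. We work on the complement of that event.

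*The invariants.* The function $\phi(\ell):=\inf_{x\in S_\ell}\|Ax-b\|$ is convex and nonincreasing, and $\phi(\ell^\natural)\le\epsilon$. We show that each of the first $n$ rounds preserves two properties:

1. $\ell\le\ell^\natural$, $x\in S_\ell$, and $\|Ax-b\|\le u$.
2. $\phi(\ell-\eta U^2)\le U$ for some $U\ge u$.

Both hold at the start, with $U=u_0$.

During a round, $\epsilon<u/10$. By (4), every point of $S_{\ell^\natural}$ with residual at most $u$ lies within $r$ of $x^\natural$. Hence the call to Algorithm 1 is one of those covered above, and the minimum in (8) equals $\phi(\ell)$. Our choice of $k$ gives
$$\|A\bar x-b\|\le\phi(\ell)+u/10 .$$

If the test succeeds, both properties persist. If it fails, then $\phi(\ell)>0.8u$. This forces $\ell<\ell^\natural$, so $\ell_1<\ell^\natural$ and $\eta>0$. Compare the slopes of $\phi$ on $[\ell-\eta U^2,\ell]$ and $[\ell,\ell^\natural]$ to obtain
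$$\ell^\natural-\ell\ge\eta U^2\,\frac{0.7u}{U-0.8u}\ge2\eta u^2 .$$
The last step uses $U^2\ge3.2u(U-0.8u)$. Thus the new level does not exceed $\ell^\natural$, and the second property holds with $U=u$.

*The number of rounds.* Each success multiplies $u$ by $0.9$, so there are at most $1+7\log_2(u_0/(10\epsilon))$ successes. The $N$th failure raises the level by at least
$$2^N(\ell_1-f(x_0))(10\epsilon/u_0)^2,$$
and this increment is at most $\ell^\natural-f(x_0)$. Hence there are at most $\log_2\Lambda+2\log_2(u_0/(10\epsilon))$ failures. The two counts sum to less than $n$, so the algorithm stops within $n$ rounds.

At termination, the first property gives $f(\widehat x)\le\ell^\natural$ and $\|A\widehat x-b\|\le10\epsilon$. Then $\|A(\widehat x-x^\natural)\|\le11\epsilon$, and (4) yields the error bound.

If $\ell_1=\ell^\natural$, a call that satisfies (8) always passes the test. The union bound then needs only one pair $(\ell,r)$ per round. ∎
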